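# Sharp Lipschitz Thresholds for Integrally Distributed Neural Networks that Learn a Prescribed Feature Map Probability Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract—** The integrally distributed learning law of Choi and Horowitz is designed to give the neurons of a one-dimensional nearest neighbor network prescribed winning probabilities. Its convergence was analyzed for uniform inputs and asserted for all Lipschitz input densities. This paper determines how far that assertion holds, for independent inputs with a positive Lipschitz density $f$ on an interval of length $\ell$, attainable targets, and kernel slopes given by central differences. If $\ell\,\mathrm{Lip}(\log f)<4$ or $f$ is log-concave, then the law, with a modified ordering step and a small probability feedback gain, converges almost surely for every kernel and initial condition. The constant 4 is optimal: every larger constant admits a smooth density and a kernel for which the weights almost surely have no ordered limit, whatever the gains. For $\ell^2\,\mathrm{Lip}(f)$, the optimal constant for local stability is 2. Moreover, for any given gains, every truncated Gaussian kernel on a long enough chain fails on some smooth density and attainable target.

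## I. INTRODUCTION

Many quantization and coverage problems call for placing $N$ points on a line so that each is the nearest one to a random input with a specified probability. When the probability density function (pdf) of the input is unknown, the points must be learned from samples.

Kohonen's self-organizing map [3] learns an ordered set of points, and its almost sure convergence in one dimension has been proved under log-concavity assumptions [4]. It does not control the winning probabilities. Such control has been obtained with a conscience mechanism [5], by adapting the thresholds directly [6], and by adapting the weights of a generalized Voronoi diagram [7]. Under the plain nearest neighbor rule, some targets cannot be attained at all [8].

Choi and Horowitz [1] kept the plain rule. In their law the winning neuron contracts its own cell, and a kernel spreads the correction to other neurons. They sketched a convergence proof for uniform inputs and attainable targets. They also stated that global Lipschitz continuity of the pdf suffices, but omitted that analysis. The approach was later applied to coverage control [2]. The comparisons below are with the statements of [1].

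In this paper, the limits of the extension to nonuniform inputs are found, in the setting of Section II. There are four results.

First, with a modified ordering step and a small feedback gain, the law converges globally for every kernel if $\ell\,\mathrm{Lip}(\log f)<4$ or $f$ is log-concave. Second, apart from a borderline case, the sign of a single number $\lambda(f)$ decides whether every kernel is locally stable at small feedback gain, or some kernel fails at all gains. Third, this criterion shows that 4 is optimal, and that 2 is the optimal bound on $\ell^2\,\mathrm{Lip}(f)$ for local stability. The Lipschitz assertion is therefore false for the general kernels admitted in [1]. Finally, the usual kernels do not avoid the problem. For any given gains, truncated Gaussians on long enough chains fail on suitable densities and targets, and so does the identity kernel.

Several ingredients are classical. The constant 4 comes from Opial's inequality [9], of which Lemma III-A.2 contains a nonlinear form. The link between stability under all positive definite multipliers and positivity of a quadratic form goes back to [10]. The ordering step is a perceptron-type correction of the kind used in finite feasibility methods [11]. The probabilistic tools are taken from [12] and [13].

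## II. PROBLEM STATEMENT

### A. Input densities and compatible targets

Let $\mathcal F$ be the class of pdfs that are supported on a compact interval and are positive and Lipschitz on it. The inputs are independent with pdf $f\in\mathcal F$ and distribution function $F$. The support has length $\ell$. With $\kappa=f'/f$, define

$$\Lambda(f)=\ell\,\mathrm{Lip}(\log f),\qquad L(f)=\ell^2\,\mathrm{Lip}(f),$$

$$\mathcal E(y)=\int (y'^2+\kappa yy'),\qquad \lambda(f)=\inf_y\frac{\mathcal E(y)}{\int y'^2}. \tag{1}$$

The infimum is over nonzero Lipschitz functions on the support that vanish at both ends. The numbers $\Lambda$, $L$ and $\lambda$ do not change when the input is shifted or rescaled.

A weight vector $\hat u\in\mathbb R^N$ is *ordered* if it is strictly increasing. Define $A\in\mathbb R^{(N-1)\times N}$ and $E\in\mathbb R^{N\times(N-1)}$ by

$$(A\hat u)_i=\tfrac12(\hat u_i+\hat u_{i+1}),\qquad (Ev)_j=v_j-v_{j-1},\quad v_0=v_N=0.$$

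The winner $w$ is the index of the weight nearest to the input. For ordered weights, the cell borders are $b=A\hat u$, and neuron $j$ wins with probability

$$p_j=F(b_j)-F(b_{j-1}), \tag{2}$$

where $b_0$ and $b_N$ denote the ends of the support.

A *target* is a probability vector $p^o$ with positive entries. It determines the borders $b_i^o=F^{-1}(s_i)$, where $s_i=p_1^o+\dots+p_i^o$. An *optimal codebook* is an ordered vector $u^o$ with $Au^o=b^o$. Its two outer entries are not required to lie in the support. The target is *compatible* if an optimal codebook exists. In all the counterexamples below, one exists inside the support.

### B. The integrally distributed learning law

A *kernel* is a real $N\times(N+2m)$ matrix $K$ of rank $N$, with rows $k_j^T$. The weights are $\hat u(t)=K\hat c(t)$. The network also keeps a probability vector $\hat p(t)$. At an ordered state, the *tracking step* is

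$$\hat c(t+1)=\hat c(t)-\alpha(t)\beta_1\frac{1+\phi(\hat p_w(t)-p_w^o)}{p_w^o}\,K^TA^TE^Te_w, \tag{3}$$

$$\hat p(t+1)=\hat p(t)+\alpha(t)\beta_3\,(e_w-\hat p(t)). \tag{4}$$

Here $e_w$ is a coordinate vector, $\beta_1,\beta_3>0$, and $\phi\ge0$ is the probability feedback gain. The sequence $\alpha$ is deterministic, with $0<\beta_3\alpha(t)\le1$, $\sum\alpha(t)=\infty$ and $\sum\alpha(t)^2<\infty$.

*Remark II-B.1:* The vector $K^TA^TE^Te_w$ equals $(k_1+k_2)/2$ for $w=1$, $-(k_{N-1}+k_N)/2$ for $w=N$, and $(k_{w+1}-k_{w-1})/2$ otherwise. Hence (3)–(4) is exactly the update of [1, Eqs. (21), (27)–(32)] at ordered states, under two conventions. The sign factor in [1, Eq. (29)] is read as the sign of the slope. The kernel slope $k'_j$ is the central difference of the rows, one-sided for $j=1,N$. Central differences are what the gradient identity [1, Eq. (35)] calls for, since for a uniform input an interior $p_j$ is proportional to $\hat u_{j+1}-\hat u_{j-1}$. Other slopes are not considered here.

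A *tracking law* is any nonanticipating algorithm that uses (3)–(4) for all large $t$ on every sample path along which $\hat u(t)$ converges to an ordered vector. The law of [1] is an example. A law *fails* if, from every initial condition, $\hat u(t)$ converges to an ordered vector with probability zero. The negative results below hold for every tracking law.

The global convergence result uses the following *completed law*. Fix $\beta_2>0$ and start a counter at $\nu=1$. If all gaps $\hat u_{i+1}-\hat u_i$ are at least $\beta_2/\nu$, make a tracking step. Otherwise take the first $i$ with a smaller gap, leave $\hat p$ unchanged, and make the *ordering step*

$$\hat c\leftarrow\hat c+\frac{\beta_2}{\nu}(k_{i+1}-k_i),\qquad \nu\leftarrow\nu+1. \tag{5}$$

This replaces the orientation term of [1]. The completed law is a tracking law, because infinitely many ordering steps would produce arbitrarily small gaps.

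Shifting the input amounts to shifting $\hat c$. Dividing the input by $\ell$ amounts to dividing $\hat c$, $\beta_1$ and $\beta_2$ by $\ell$. In the proofs, the support is therefore taken to be $[0,1]$.

## III. CONVERGENCE OF THE LEARNING LAW AND ITS LIMITS

Throughout, write

$$v=b-b^o,\qquad q=\hat p-p^o,\qquad \rho_j=p_j/p_j^o,$$

and let $\mathbb E_t$ denote expectation given the past at time $t$.

### A. Global convergence for every kernel

**Theorem III-A.1:** Let $f\in\mathcal F$. Suppose either that $\Lambda(f)<4$, and put $\eta=4-\Lambda(f)$, or that $f$ is log-concave, and put $\eta=4\min f/\max f$. Let $p^o$ be compatible, and let

$$0\le\phi\le\frac{\eta\,\min_jp_j^o}{16\sqrt N\,\ell\max f}. \tag{6}$$

Then for every kernel, all $\beta_1,\beta_2,\beta_3>0$ and every initial condition, the following holds almost surely. The completed law makes finitely many ordering steps, $\hat u(t)$ converges to an optimal codebook, and $\hat p(t)\to p^o$.

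The proof rests on an inequality that does not involve the kernel.

**Lemma III-A.2:** Let $f$ and $\eta$ be as in the theorem, with support $[0,1]$. If $0=b_0\le b_1\le\dots\le b_N=1$ and $p$ is given by (2), then

$$\sum_{j=1}^N\rho_j(Ev)_j\ge\eta\|v\|_\infty^2. \tag{7}$$

*Proof:* Define $T:[0,1]\to[0,1]$ by

$$F(T(x))=F(b_{j-1})+\rho_j\big(F(x)-F(b_{j-1}^o)\big),\qquad x\in[b_{j-1}^o,b_j^o].$$

This map is Lipschitz and nondecreasing, and $T(b_j^o)=b_j$. Put $y(x)=T(x)-x$ and $R(x)=f(T(x))/f(x)$. Then $y(0)=y(1)=0$, $y(b_j^o)=v_j$, and $R(1+y')=\rho_j$ on $[b_{j-1}^o,b_j^o]$. The left side of (7) is therefore

$$P=\int_0^1Ry'(1+y').$$

Note also that $\int|y'|\ge2\|v\|_\infty$.

Suppose first that $\Lambda=\Lambda(f)<4$. Put $z=\Lambda|y|/2$ and $\sigma=\operatorname{sign}y'$. Since $e^{-2z}\le R\le e^{2z}$ and $1+y'\ge0$,

$$P\ge\int e^{-2\sigma z}y'^2+\int e^{-2\sigma z}y'. \tag{8}$$

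Let $X(x)=\int_0^x|y'|\cosh z$. The integral of $y'$ times any continuous function of $y$ is zero. By the Cauchy–Schwarz inequality, the first term of (8) is thus at least

$$\Big(\int|y'|e^{-\sigma z}\Big)^2=\Big(\int\big(|y'|\cosh z-y'\sinh z\big)\Big)^2=X(1)^2.$$

For the same reason, the second term equals

$$-\int|y'|\sinh2z=-\int X'\cdot2\sinh z.$$

Now $|(2\sinh z)'|\le\Lambda X'$, and $z$ vanishes at both ends. Hence $2\sinh z\le\Lambda\min\{X,X(1)-X\}$, so the second term is at least $-\Lambda X(1)^2/4$. It follows that

$$P\ge(1-\Lambda/4)X(1)^2\ge(4-\Lambda)\|v\|_\infty^2.$$

Suppose next that $f$ is log-concave, so that $\kappa$ is nonincreasing. The Lipschitz function $\Phi=(F\circ T-F)/f$ vanishes at both ends. Almost everywhere,

$$Ry'-\Phi'=1-R+\kappa\Phi=\frac1{f(x)}\int_x^{T(x)}\big(\kappa(x)-\kappa(r)\big)f(r)\,dr\ge0.$$

Thus $\int Ry'\ge0$, and

$$P\ge\int Ry'^2\ge4\,\frac{\min f}{\max f}\,\|v\|_\infty^2.\qquad\diamondsuit$$

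*Proof of Theorem III-A.1:* Let $\mathcal C$ be the set of vectors $c^o$ for which $Kc^o$ is an optimal codebook. It is nonempty because $K$ has rank $N$. Put $M=\max f$, $p_*=\min_jp_j^o$ and $\theta=\eta/(16M^2N)$. For $c^o\in\mathcal C$ define

$$V=\frac{|\hat c-c^o|^2}{2\beta_1}+\frac{\theta|q|^2}{2\beta_3}.$$

We have $AK(\hat c-c^o)=v$, and the increments in (3)–(4) are bounded by a constant times $\alpha$. A tracking step therefore gives

$$\mathbb E_t\Delta V\le-\alpha\sum_j\rho_j(1+\phi q_j)(Ev)_j+\alpha\theta\,q^T(p-p^o-q)+C\alpha^2. \tag{9}$$

Some borders may lie outside the support. Let $\tilde b$ be $b$ clipped to $[0,1]$, and put $\tilde v=\tilde b-b^o$ and $\delta=\|\tilde v\|_\infty$. Clipping does not change $p$. If $p_j>0$, then $b_j>0$ and $b_{j-1}<1$, so $(Ev)_j\ge(E\tilde v)_j$. Also $1+\phi q_j\ge0$, since (6) implies $\phi\le1$. Lemma III-A.2 and the bound $\sum\rho_j\le1/p_*$ now give

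$$\sum_j\rho_j(1+\phi q_j)(Ev)_j\ge\eta\delta^2-\frac{2\phi}{p_*}\,\delta|q|.$$

Moreover $|p-p^o|\le2M\sqrt N\,\delta$. By (6), the two cross terms in (9) add up to at most

$$\alpha\Big(\frac{2\phi}{p_*}+2\theta M\sqrt N\Big)\delta|q|\le\alpha\sqrt{\eta\theta}\,\delta|q|.$$

Consequently, at a tracking step,

$$\mathbb E_t\Delta V\le-\tfrac12\alpha\,(\eta\delta^2+\theta|q|^2)+C\alpha^2. \tag{10}$$

At an ordering step, put $\epsilon=\beta_2/\nu$, and let $\gamma>0$ be the smallest gap of $Kc^o$. Then $(k_{i+1}-k_i)^T(\hat c-c^o)\le\epsilon-\gamma$, so

$$\Delta V\le-\gamma\epsilon/\beta_1+C\epsilon^2. \tag{11}$$

The Robbins–Siegmund theorem [12] concerns nonnegative adapted sequences with $\mathbb E_tV_{t+1}\le V_t-Y_t+Z_t$ and $\sum Z_t<\infty$. It states that, almost surely, $V_t$ converges and $\sum Y_t<\infty$. It applies to (10)–(11), since each value of $\nu$ is used in at most one ordering step.

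Because $\sum1/\nu$ diverges, there are only finitely many ordering steps. After the last one, all gaps stay above a positive constant. Because $\sum\alpha(t)$ diverges, $\delta$ and $q$ tend to zero along a subsequence. The sequence $\hat c(t)$ is bounded, so along a further subsequence it tends to some $c^*$. The vector $Kc^*$ is ordered and has borders $b^o$. Hence $c^*\in\mathcal C$.

Almost surely, $V$ converges simultaneously for all $c^o$ in a countable dense subset of $\mathcal C$. Since $\sqrt V$ is uniformly Lipschitz in $c^o$, it then converges for all $c^o\in\mathcal C$. For $c^o=c^*$ the limit is zero. ♢

### B. A criterion for stability under every kernel

Define

$$G=AKK^TA^T\succ0,\quad W=\operatorname{diag}(1/p_j^o),\quad D=\operatorname{diag}(f(b_i^o)),\quad S=E^TWED.$$

On the space of pairs $(v,q)$ with $\sum q_j=0$, the averaged ordinary differential equation of the tracking step is

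$$\dot v=-\beta_1GE^T\big[\rho_j(1+\phi q_j)\big]_{j=1}^N,\qquad \dot q=\beta_3(p-p^o-q). \tag{12}$$

The origin is an equilibrium, with Jacobian

$$J(v,q)=\big(-\beta_1GSv-\beta_1\phi GE^Tq,\ \ \beta_3(EDv-q)\big). \tag{13}$$

**Theorem III-B.1:** Let $f\in\mathcal F$.

(a) Suppose $\lambda(f)>0$. For every compatible target, every kernel and all $\beta_1,\beta_3>0$, the origin of (12) is locally exponentially stable for all sufficiently small $\phi\ge0$.

(b) Suppose $\lambda(f)<0$. For every sufficiently large $N$, the equiprobable target is compatible, and there is a kernel for which every tracking law fails, for all choices of the gains. This kernel is a symmetric positive definite $N\times N$ matrix with positive entries, padded with zero columns.

The passage from instability to failure uses the following special case of a theorem of Raimond and Tarrès [13, Theorem 2.2.4]. Let

$$x(t+1)=x(t)+\alpha(t)\big[\Psi(x(t))+\varepsilon(t+1)+r(t+1)\big], \tag{14}$$

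where $\sum\alpha(t)^2<\infty$, $\varepsilon$ is a bounded martingale difference sequence, and $r$ is adapted. Assume that $\Psi(0)=0$ and that $\Psi$ has a Lipschitz derivative near $0$. Let $\Pi\ne0$ be the spectral projection of $\Psi'(0)$ for its eigenvalues with positive real part. If

$$\sum|r(t)|^2<\infty\quad\text{and}\quad\liminf_t\mathbb E_t|\Pi\varepsilon(t+1)|^2>0$$

on an event $\Gamma$, then $\Pr[\Gamma\cap\{x(t)\to0\}]=0$.

**Lemma III-B.2:** If $J$ has an eigenvalue with positive real part, then every tracking law fails.

*Proof:* Let $\Gamma$ be the event that $\hat u(t)$ has an ordered limit. On $\Gamma$, the winning probabilities tend to some $p^\infty$, and (3)–(4) is eventually in force. The martingale parts of (3)–(4) form almost surely convergent series. Hence (4) gives $\hat p(t)\to p^\infty$.

The drift of $v$ then converges. Its limit must be zero, because $v(t)$ converges and $\sum\alpha(t)=\infty$. The null space of $GE^T$ consists of the constant vectors, so

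$$\frac{p_j^\infty}{p_j^o}\big(1+\phi(p_j^\infty-p_j^o)\big)-1=\frac{(p_j^\infty-p_j^o)(1+\phi p_j^\infty)}{p_j^o}$$

does not depend on $j$. The differences $p_j^\infty-p_j^o$ therefore have a common sign, and they sum to zero. Thus $p^\infty=p^o$, and $x(t)=(v(t),q(t))\to0$ almost surely on $\Gamma$.

Let $\Psi$ be the field (12) in a small ball about the origin, and zero elsewhere. Its derivative is Lipschitz near $0$ because $f$ is Lipschitz. Let $\varepsilon(t+1)$ be the centered increment of the tracking step, divided by $\alpha(t)$, when $\hat u(t)$ is ordered and $x(t)$ is in the ball. Let it be zero otherwise. Defining $r$ by (14), we have $r(t)=0$ eventually on $\Gamma$.

It remains to check the noise condition. The conditional covariance of the noise converges on $\Gamma$ to its value at the origin. There the noise is $Z(e_w-p^o)$, where

$$Z\xi=(-\beta_1GE^TW\xi,\ \beta_3\xi).$$

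The vectors $e_j-p^o$ span the zero-sum space, so it suffices to show that $\Pi Z\neq0$ on that space. By (13),

$$J(v,q)=Z(EDv)+J_0(v,q),\qquad J_0(v,q)=(-\beta_1\phi GE^Tq,\ -\beta_3q),$$

and $J_0(J_0+\beta_3I)=0$. If $\Pi Z=0$, then $J\Pi=\Pi J=\Pi J_0$, and so $J(J+\beta_3I)\Pi=0$. This is impossible, since $J(J+\beta_3I)$ is invertible on the range of $\Pi$. Hence $\Pr[\Gamma]=0$. ♢

*Proof of Theorem III-B.1:* Given $v\in\mathbb R^{N-1}$, let $y_v$ be the function with $y_v(b_j^o)=v_j$ that is affine in $F$ on each target cell. On cell $j$ we have $y_v'/f=(Ev)_j/p_j^o$. Therefore

$$\mathcal E(y_v)=\int\frac{y_v'}f\,(fy_v)'=\sum_j\frac{(Ev)_j(EDv)_j}{p_j^o}=v^TSv. \tag{15}$$

(a) By (15), $v^TSv>0$ for $v\ne0$. Thus $v^TG^{-1}v$ is a strict Lyapunov function for $\dot v=-GSv$. At $\phi=0$ the matrix $J$ is block triangular, and all its eigenvalues have negative real part. This persists for small $\phi$.

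(b) We first check compatibility. The function $Q=F^{-1}$ has a Lipschitz derivative, and $b_i^o=Q(i/N)$. Put $u_j^o=(b_{j-1}^o+b_j^o)/2+r_j$ with $r_1=0$. The equation $Au^o=b^o$ becomes

$$r_i+r_{i+1}=-\tfrac12(b_{i+1}^o-2b_i^o+b_{i-1}^o)=-\frac1{2N}\int_0^1Q''\tau_i,$$

where $\tau_i(s)=(1-|Ns-i|)_+$. Hence

$$2N|r_j|=\Big|\int Q''\psi_j\Big|,\qquad \psi_j=\sum_{i<j}(-1)^i\tau_i.$$

We have $|\psi_j|\le1$, and the integral of $\psi_j$ over any interval is $O(1/N)$, uniformly in $j$. Approximating $Q''$ in $L^1$ by step functions gives $\max_j|r_j|=o(1/N)$. Every cell has length at least $1/(N\max f)$. So for large $N$, each $u_j^o$ lies strictly inside its cell, and the target is compatible.

Next choose $y$ with $\mathcal E(y)<0$. The form $\mathcal E$ is unchanged when $y$ is replaced by $|y|$, and it is continuous on $H_0^1$. We may thus assume that $y$ is $C^1$ on $[0,1]$ and positive on $(0,1)$. Put

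$$Y=y\circ Q,\qquad \xi_j=Y\big((j-\tfrac12)/N\big),\qquad v=A\xi.$$

Then $N(Ev)_j=Y'(j/N)+o(1)$ uniformly in $j$. For $j=1,N$ this uses $Y(0)=Y(1)=0$. Hence $y_v'\to y'$ uniformly, and (15) gives $v^TSv<0$ for large $N$.

Take

$$K=\xi\xi^T+\epsilon I. \tag{16}$$

At $\epsilon=0$, the matrix $GS=|\xi|^2vv^TS$ has the simple eigenvalue $|\xi|^2v^TSv<0$. For small $\epsilon>0$ it therefore still has a real eigenvalue $-\mu<0$, with some eigenvector $\zeta$. The choice of $\epsilon$ does not involve the gains.

Since $W=NI$, the vector $\big(\zeta,\ \beta_3ED\zeta/(s+\beta_3)\big)$ is an eigenvector of $J$ with eigenvalue $s$ whenever

$$s=\beta_1\mu\Big(1+\frac{\phi\beta_3}{N(s+\beta_3)}\Big).$$

This equation has a positive root for all $\beta_1,\beta_3>0$ and $\phi\ge0$. Lemma III-B.2 completes the proof. ♢

*Remark III-B.3:* The matrix (16) comes from a kernel function of the type required in [1]. Let $K'$ be its matrix of slopes as in Remark II-B.1. Let $\chi\ge0$ be a sufficiently narrow smooth bump that equals 1 near 0. Then

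$$K(x,\tilde x)=\sum_{i,j=1}^N\chi(x-i)\chi(\tilde x-j)\big[K_{ij}+K'_{ij}(x-i)+K'_{ji}(\tilde x-j)\big]$$

is smooth, symmetric, nonnegative and compactly supported. Its true $x$-derivatives at the nodes are the $K'_{ij}$.

The representability assumption [1, Eq. (16)] can also be met without changing the dynamics. Take a smooth homeomorphism with the values and slopes of $u^o$ at the nodes. It differs from the network function for $u^o$ by a remainder $r$ that vanishes to second order at the nodes. For large $C$, the nonnegative functions $C\sin^2\pi x+r$ and $C\sin^2\pi x$ can serve as the columns of two edge neurons, with coefficients $1$ and $-1$.

### C. The sharp constants

**Theorem III-C.1:**

(a) If $f\in\mathcal F$ and $L(f)<2$, then $\lambda(f)>0$.

(b) For every $\Lambda_0>4$ there is a smooth $f\in\mathcal F$ with $\Lambda(f)\le\Lambda_0$ and $\lambda(f)<0$.

(c) For every $L_0>2$ there is a smooth $f\in\mathcal F$ with $L(f)\le L_0$ and $\lambda(f)<0$.

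By Theorem III-B.1, the constant 4 in Theorem III-A.1 thus cannot be increased, even by changing the gains or the treatment of disordered states. Likewise, 2 is the optimal bound on $L(f)$ for local stability under every kernel.

*Proof:* (a) For $0<x<1/2$, put $a=2x(1-x)$ and $d=1-2x$. Integrating $f(r)\le f(x)+2|r-x|$ over $[0,1]$ and over $[0,x]$ gives

$$f\ge a,\qquad F\le xf+x^2.$$

Define $h=(F+x^2/d)/f$. Since $x(1+d)=a$,

$$fh\le xf+\frac{xa}{d}\le\frac{fa}{d}.$$

Since $(x^2/d)'=a/d^2$,

$$h'-1+\kappa h=\frac a{fd^2}\ge\frac{a^2}{f^2d^2}\ge\frac{h^2}{f^2}.$$

Write $L=L(f)$, so that $|\kappa|\le L/f$. For a test function $y$ in (1), it follows that

$$y'^2+\kappa yy'-\Big(\frac{y^2}h\Big)'\ge\Big(y'+\Big(\frac\kappa2-\frac1h\Big)y\Big)^2+\Big(1-\frac{L^2}4\Big)\frac{y^2}{f^2}.$$

The function $y^2/h$ tends to zero at $0$ and at $1/2$. Integrate over $(0,1/2)$, and treat $(1/2,1)$ by reflection. This gives

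$$\mathcal E(y)\ge(1-L^2/4)\int y^2/f^2.$$

Also $|\kappa yy'|\le(y'^2+\kappa^2y^2)/2$, which implies

$$\int y'^2\le2\mathcal E(y)+L^2\int y^2/f^2.$$

The last two inequalities show that $\lambda(f)>0$.

(b) Take $f\propto\exp\big(\Lambda_0\sqrt{(x-1/2)^2+\epsilon^2}\big)$ on $[0,1]$, and $y=\min\{x,1-x\}$. Then $\Lambda(f)\le\Lambda_0$. By dominated convergence, $\mathcal E(y)\to1-\Lambda_0/4<0$ as $\epsilon\to0$.

(c) Choose $a\in(0,1/2)$ with $2/(a^2+(1-a)^2)\le L_0$. Take $f\propto\sqrt{(x-a)^2+\epsilon^2}$ on $[0,1]$. The normalizing integral is at least $(a^2+(1-a)^2)/2$, so $L(f)\le L_0$. For $y=(a-|x-a|)_+$,

$$\mathcal E(y)=2a-2\int_0^a\frac{r(a-r)}{r^2+\epsilon^2}\,dr\to-\infty\qquad(\epsilon\to0).\qquad\diamondsuit$$

### D. Failure of a fixed kernel

The kernel (16) was chosen after the density. In the next result the kernel is fixed first. Rows of $K$ are called *shifts* of a finitely supported profile $g:\mathbb Z\to\mathbb R$ if they are successive translates of $g$, with no nonzero value cut off.

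**Theorem III-D.1:** Suppose that a kernel $K$ satisfies one of the following conditions.

(a) Five consecutive rows are shifts of an even profile $g\ge0$ that is nonincreasing on $\{0,1,2,\dots\}$ and has $g(1)>0$.

(b) $N+1>6\,\sigma_{\max}^2/\sigma_{\min}^2$, where $\sigma_{\max}$ and $\sigma_{\min}$ are the largest and smallest of the $N$ singular values of $K$.

(c) All rows are shifts of a profile $g$ with $\sum_rg(r)\ne0$, and $N$ exceeds a constant that depends only on $g$.

Then there are a smooth $f\in\mathcal F$ on $[0,1]$, a compatible target and a number $\delta_0>0$ with the following property. For the input pdf $f(u/\ell)/\ell$, every tracking law fails whenever

$$\phi\,\min\{1,\ \beta_3\ell/\beta_1\}\le\delta_0. \tag{17}$$

In particular, any given gains fail for all sufficiently small $\ell$.

*Proof:* Any target and any positive diagonal $D$ can be realized together. Start with a smooth positive function that has the values $D_{ii}$ at the points $i/N$ and a very small integral. Add bumps inside the cells until cell $j$ has mass $p_j^o$. Then $u_j^o=(j-1/2)/N$ is an optimal codebook.

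Suppose that, for such a choice, $GS$ has an eigenvalue with negative real part. For $\operatorname{Re}z>0$, the number $\beta_1z$ is an eigenvalue of $J$ exactly when

$$\det\Big(zI+GS+\frac{\phi\beta_3}{\beta_1z+\beta_3}GE^TED\Big)=0.$$

The scalar factor in the last term has modulus at most $\phi\min\{1,\beta_3/(\beta_1|z|)\}$. Apply Rouché's theorem on a small circle in the right half-plane around a zero of $\det(zI+GS)$. It shows that a root persists when $\phi\min\{1,\beta_3/\beta_1\}$ is small enough. Rescaling gives (17), and Lemma III-B.2 gives failure.

It therefore suffices to find positive diagonal $W$ and $D$ for which $GS$ has an eigenvalue with negative real part. The scale of $W$ is immaterial. By continuity, nonnegative diagonal matrices suffice as well.

(a) Let the five rows be $j-2,\dots,j+2$, and put $a_r=\sum_xg(x)g(x+r)$. On the indices $j-2,\dots,j+1$, the entries of $G$ are $G_{ik}=G_{|i-k|}$, where

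$$4G_r=a_{r-1}+2a_r+a_{r+1}.$$

Let $W$ be the coordinate projection on $\{j-1,j+1\}$, and let $D$ be the coordinate projection on $\{j-1,j\}$. For $v=e_{j-1}-e_j$ we have $Sv=-e_{j-2}+e_{j-1}-e_j+e_{j+1}$. Hence

$$DGSv=(G_0-2G_1+G_2)\,v=\tfrac14(a_3-a_1)\,v.$$

The matrix $GS=GSD$ has the same eigenvalues as $DGS$.

The profile $g$ is a positive combination of indicators of centered intervals, at least one of which has three or more points. The overlap of two centered intervals does not increase as one is shifted away. For an interval with three or more points and its own shift, the overlap strictly decreases between shifts 1 and 3. Thus $a_3<a_1$, which proves (a).

For (b) and (c), let $H=G^{-1}$. Direct multiplication shows that $(E^TWE)^{-1}$ is the matrix $B$ with entries $B_{ik}=\min\{s_i,s_k\}-s_is_k$. Thus $(GS)^{-1}=D^{-1}BH$.

Fix an interval $U$ of indices and some $i\in U$. Let $D^{-1}\to e_ie_i^T$. Let $s_k$ tend to $0$ to the left of $U$, to $1/2$ on $U$, and to $1$ to the right of $U$. Then

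$$(GS)^{-1}\to\tfrac14e_i\mathbf 1_U^TH,$$

and the limit has the eigenvalue $\frac14\sum_{k\in U}H_{ki}$. It is enough that one such sum be negative. In particular, it is enough that

$$t_r=\sum_{|i-k|\le r}H_{ik}<0\quad\text{for some }r\ge1. \tag{18}$$

(b) The matrix $4AA^T$ is tridiagonal with entries $1,2,1$, and its inverse has diagonal entries $i(N-i)/N$. Since $\sigma_{\min}^2AA^T\preceq G\preceq\sigma_{\max}^2AA^T$,

$$\operatorname{tr}H\ge\frac{2(N^2-1)}{3\sigma_{\max}^2},\qquad \operatorname{tr}(AA^TH)\le\frac{N-1}{\sigma_{\min}^2}. \tag{19}$$

The hypothesis now gives $t_1=4\operatorname{tr}(AA^TH)-\operatorname{tr}H<0$.

(c) Here $G$ is a Toeplitz matrix with symbol

$$\gamma(\omega)=\cos^2(\omega/2)\,\Big|\sum_rg(r)e^{\mathrm ir\omega}\Big|^2.$$

Suppose that (18) fails for infinitely many $N$. Let $\pi_N$ be the probability measure on the circle with density

$$\frac1{2\pi\operatorname{tr}H}\sum_{j,k}H_{jk}e^{\mathrm i(j-k)\omega}.$$

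By (19) and the bound $\sigma_{\max}\le\sum|g|$,

$$\int\gamma\,d\pi_N=\frac{N-1}{\operatorname{tr}H}\to0.$$

Along the values of $N$ in question, a subsequence of the $\pi_N$ therefore converges weakly to a probability measure $\pi_\infty$ carried by the zeros of $\gamma$. There are finitely many zeros, and $\omega=0$ is not among them. Along the same subsequence,

$$\frac{t_r}{\operatorname{tr}H}\to x_r:=\int\frac{\sin((r+1/2)\omega)}{\sin(\omega/2)}\,d\pi_\infty(\omega).$$

Thus $x_r\ge0$ for all $r\ge0$, and $x_0=1$.

The sequence $x_r$ is a finite linear combination of exponentials $e^{\pm\mathrm ir\omega}$ with $e^{\mathrm i\omega}\ne1$. Its partial sums are bounded, so nonnegativity forces $x_r\to0$. But by Dirichlet's simultaneous approximation theorem, $x_r$ returns arbitrarily close to $x_0=1$ for arbitrarily large $r$. This contradiction proves (c). ♢

## IV. EXAMPLES

### A. Gaussian and cubic input distributions

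These are the two inputs simulated in [1]. A Gaussian pdf restricted to any compact interval is log-concave, so Theorem III-A.1 applies to it.

The cubic input has $f\propto u^{-2/3}$ on $(0,20]$. For its restriction to $[\epsilon,20]$, integration by parts gives

$$\mathcal E(y)=\int\Big(y'^2-\frac{y^2}{3u^2}\Big)du.$$

The coefficient $1/3$ exceeds the optimal constant $1/4$ in Hardy's inequality. Hence $\lambda(f)<0$ for small $\epsilon$. For this input and large $N$, some kernel fails at all gains.

### B. Narrow kernels

A truncated Gaussian kernel with cutoff $\bar\sigma\ge1$ satisfies Theorem III-D.1(a) as soon as five rows fit uncut. For the dimensions $N=38$ and $m=2$ used in [1], this covers every $\bar\sigma$ between 1 and 18. The identity kernel satisfies Theorem III-D.1(b) for $N\ge6$. The targets produced in these cases need not be equiprobable.

A narrow kernel can also fail for the equiprobable target at all gains. Let $N\ge4$ and take $\xi=(0,1,2,0,\dots,0)^T$ in (16), so that $K$ is tridiagonal and nonnegative. For $v=A\xi$,

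$$v^TSv=\tfrac N4\,(-D_{11}+9D_{22}+2D_{33}).$$

Choose a smooth pdf with $D_{11}=12$ and $D_{22}=D_{33}=1$, as in the proof of Theorem III-D.1. Then $v^TSv<0$, and the argument following (16) gives failure for small $\epsilon>0$.

### C. A kernel that is always locally stable

Some hypothesis on $K$ is needed in Theorem III-D.1. Let $K$ consist of the columns of $A^T(AA^T)^{-1}$ and the column $(1,-1,1,\dots)^T$, padded with zeros. Then $G=I$. The matrix $GS=(E^TWE)D$ is a product of two positive definite matrices, so its eigenvalues are positive. For every $f\in\mathcal F$ and every compatible target, the origin of (12) is therefore locally stable at small $\phi$. This kernel is not local, and by Theorem III-D.1(b) any kernel with this stability property has condition number at least $\sqrt{(N+1)/6}$.

## V. CONCLUSIONS

The integrally distributed law was analyzed for positive Lipschitz input densities and compatible targets, with slopes given by central differences. With a modified ordering step and a small feedback gain, it converges globally for every kernel when $\Lambda(f)<4$ or $f$ is log-concave. The constant 4 is optimal, and so is the bound 2 on $L(f)$ for local stability. For any given gains, truncated Gaussian kernels on long enough chains fail on some smooth densities and compatible targets.

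Since $\ell\min f\ge1-L(f)/2$, Theorem III-A.1 also gives global convergence for $L(f)<4/3$. Whether global convergence holds throughout the range $4/3\le L(f)<2$ is not settled here, nor are the borderline cases $\Lambda=4$, $L=2$ and $\lambda=0$.

## REFERENCES

[1] J. Choi and R. Horowitz, "Topology preserving neural networks that achieve a prescribed feature map probability density distribution," *Proceedings of the American Control Conference*, 2005.

[2] J. Choi and R. Horowitz, "Learning coverage control of mobile sensing agents in one-dimensional stochastic environments," *IEEE Transactions on Automatic Control*, vol. 55, no. 3, 2010.

[3] T. Kohonen, *Self-Organizing Maps*. Springer-Verlag, 1995.

[4] C. Bouton and G. Pagès, "Self-organization and a.s. convergence of the one-dimensional Kohonen algorithm with non-uniformly distributed stimuli," *Stochastic Processes and their Applications*, vol. 47, pp. 249–274, 1993.

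[5] R. Horowitz and L. Alvarez, "Convergence properties of self-organizing neural networks," *Proceedings of the American Control Conference*, pp. 1339–1344, 1995.

[6] M. M. Van Hulle and D. Martinez, "On an unsupervised learning rule for scalar quantization following the maximum entropy principle," *Neural Computation*, vol. 5, no. 6, 1993.

[7] J. Le Ny and G. J. Pappas, "Adaptive algorithms for coverage control and space partitioning in mobile robotic networks," arXiv:1011.0520.

[8] M. Pavone, A. Arsie, E. Frazzoli, and F. Bullo, "Equitable partitioning policies for mobile robotic networks," arXiv:0903.5267.

[9] Z. Opial, "Sur une inégalité," *Annales Polonici Mathematici*, vol. 8, pp. 29–32, 1960.

[10] A. Ostrowski and H. Schneider, "Some theorems on the inertia of general matrices," *Journal of Mathematical Analysis and Applications*, vol. 4, pp. 72–84, 1962.

[11] B. T. Polyak, "Random algorithms for solving convex inequalities," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*. Elsevier, 2001, pp. 409–422.

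[12] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. Academic Press, 1971, pp. 233–257.

[13] O. Raimond and P. Tarrès, "Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes," arXiv:2311.02978.
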